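\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rad}{\mathfrak{R}_n}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of Validity for Conformal Candidate Cleaning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data carries only sets of candidate labels, no correct labels are available for calibrating a conformal predictor.
Fuchs and Kalinke (2025) calibrate on the classifier's own predictions and lower the resulting threshold by a slack.
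Their main theorem states that the sets so obtained cover the Bayes label at nearly the nominal level.
We give a short proof based on one observation: if an instance passes the calibrated threshold and its Bayes label is still excluded, then the predicted and true class posteriors differ by more than the slack in $\ell_1$-distance.
The inequalities of Pinsker, Markov, and Hoeffding then bound the miscoverage in terms of the excess risk.
The argument needs neither the Bernstein condition nor the two lower bounds on the posterior assumed originally.
For a fixed slack, it also improves the coverage deficit from order $n^{-\beta/4}$, where $\beta \leq 1$, to order $n^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Annotations collected in practice frequently narrow down the class of an instance without identifying it.
A caption, say, may name several people while leaving open which face belongs to whom.
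Partial-label learning (PLL; \citealt{cour11}) studies classification from such data, where every instance comes with a set of candidates that contains its correct label.

\citet{fk25} shrink these candidate sets by intersecting them with conformal sets calibrated on pseudo-labels.
Their main result, Theorem~4.4, shows that the conformal sets rarely lose the Bayes label.
Its proof intersects three events and controls two of them through a Bernstein condition, used once for the log-loss and once for the 0-1-loss.
In particular, it sets out to show that pseudo-labels and Bayes labels usually coincide.

This article shows that the two labels need not coincide.
Because the threshold is lowered by a slack, it is enough that the classifier scores them similarly, and this follows directly from a small excess log-loss.

We make two \textbf{contributions}.
\begin{itemize}
    \item \emph{Simpler proof.} One pointwise inequality replaces both parts of Lemma~4.3 of \citet{fk25} and their three-event decomposition.
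          The only fact used about training is the excess-risk bound that the original proof also imports.
    \item \emph{Stronger guarantee.} Our coverage inequality holds for every classifier, has explicit constants, and gives a faster rate under fewer assumptions.
\end{itemize}

\paragraph{Structure of the paper.}
We fix the setting in Section~\ref{sec:notations}, review earlier results in Section~\ref{sec:rw}, and state our theorems in Section~\ref{sec:main}.
Appendix~\ref{sec:proofs} proves them.
Appendix~\ref{sec:aux} derives the imported excess-risk bound for completeness, and Appendix~\ref{sec:external} records the textbook inequalities we use.

\section{Notations}
\label{sec:notations}
We keep the symbols of \citet{fk25} where possible, including their numbering of the constants $\delta_i$.

Let $\X = \mathbb{R}^d$ and $\Y = \{1, \dots, k\}$ with $k \geq 3$.
A random triple $(X, Y, S)$ consists of features $X \in \X$, a hidden label $Y \in \Y$, and a candidate set $S \subseteq \Y$ with $Y \in S$ almost surely.
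The data are i.i.d.\ copies of $(X, S)$, divided into a training set $\D_t = \{(x_i, s_i)\}_{i=1}^n$ and a calibration set $\D_v$ with features $x'_1, \dots, x'_m$.
The original theorem writes $n$ for both sample sizes, which is the case $m = n$.
By $\prob_X$ we mean probability over a fresh instance with the data held fixed.

A \emph{classifier} is a measurable map $f$ from $\X$ to the probability vectors on $\Y$.
For $s \subseteq \Y$, we write $f_s(x) = \sum_{y \in s} f_y(x)$.
The true posterior is $f^*_y(x) = \prob(Y = y \mid X = x)$, and the PLL risk under the log-loss is
\begin{equation}
    R(f) = \E_{XS}\Big[ - \sum_{y=1}^k \frac{f^*_y(X)}{f^*_S(X)} \log f_y(X) \Big].
    \label{eq:risk}
\end{equation}
Since $\prob(S = s \mid X) \leq \prob(Y \in s \mid X) = f^*_s(X)$, the denominator is almost surely positive and $R(f^*) \leq 2^k \log k$ is finite.
With $\KL(p \,\|\, q) = \sum_y p_y \log(p_y / q_y)$, subtracting and using $f^*_S(X) \leq 1$ gives
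\begin{equation}
    R(f) - R(f^*)
    = \E_{XS}\Big[ \frac{\KL(f^*(X) \,\|\, f(X))}{f^*_S(X)} \Big]
    \geq \E_X\big[ \KL(f^*(X) \,\|\, f(X)) \big].
    \label{eq:excess}
\end{equation}
In particular, $f^*$ minimizes $R$.

Let $\hat f$ be a classifier computed from $\D_t$.
In \citet{fk25}, it minimizes, over a hypothesis space $\Hy \ni f^*$, the empirical risk
\begin{equation}
    \hat R(f) = - \frac1n \sum_{i=1}^n \sum_{y \in s_i} w_{iy} \log f_y(x_i),
    \qquad w_{iy} = \frac{\tilde f_y(x_i)}{\tilde f_{s_i}(x_i)},
    \label{eq:erm}
\end{equation}
whose weights come from a trained classifier $\tilde f$.
The \emph{pseudo-label} $\hat y_x$ maximizes $\hat f_y(x)$ and the \emph{Bayes label} $y^*_x$ maximizes $f^*_y(x)$, with ties broken by any measurable rule.
Let $g(x) = \hat f_{\hat y_x}(x)$ be the score of the pseudo-label and $\hat F(t) = \frac1m \sum_{j=1}^m \mathbf{1}\{g(x'_j) \leq t\}$.
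For a level $\alpha \in (0, 1)$ and a slack $\delta_3 > 0$, the threshold and the conformal set are
\begin{equation}
    t_\alpha = \sup\{ t \in [0, 1] : \hat F(t) \leq \alpha \},
    \qquad
    C(x) = \{ y \in \Y : \hat f_y(x) \geq t_\alpha - \delta_3 \}.
    \label{eq:set}
\end{equation}

\section{Existing Work}
\label{sec:rw}
The validity theorem draws on risk bounds for PLL (Section~\ref{sec:rw-pll}) and on the calibration of prediction sets (Section~\ref{sec:rw-sets}).

\subsection{Partial-Label Learning (PLL)}
\label{sec:rw-pll}
\citet{lv20} and \citet{feng20} train classifiers with the weighted risk~\eqref{eq:erm}.
\citet[Theorem~4]{feng20} bound the excess risk of empirical risk minimization for uniformly generated candidate sets, a bounded Lipschitz loss, and exact weights.
For Rademacher complexities of order $n^{-1/2}$, the bound is of order $n^{-1/2}$.
\citet[Theorem~C.4]{fk25} import this result and apply it to $\hat f$.

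Passing from excess risk to predicted labels is a classical subject.
We borrow the add-and-subtract step from the analysis of plug-in rules \citep[Chapter~2]{dgl96}, as well as the use of Pinsker's inequality for the log-loss \citep[see, e.g.,][]{zhang04}.

\subsection{Set-Valued Predictions}
\label{sec:rw-sets}
\citet{sadinle19} study sets formed by thresholding class probabilities, and \citet{javanmardi23} calibrate conformal predictors on candidate sets.
\citet{vovk12} obtains coverage conditional on the calibration data from a binomial tail bound.
Step~2 in Appendix~\ref{sec:proof1} is his argument.

The works closest to ours calibrate on pseudo-labels.
\citet[Theorem~2]{flechsig25} bound the miscoverage by $\alpha$ plus the probability that the scores of the true and the predicted label differ by more than a tolerance.
They take a bound on this probability as a hypothesis.
\citet[Corollary~1]{siahkali26} use such a two-event split for a threshold with slack and bound the second event by the hinge risk through Markov's inequality.
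We use the same split.
Both results concern marginal coverage of $Y$, and their correction terms need not vanish even for an optimal classifier, so they do not contain the theorem of \citet{fk25}.

\section{Validity of Conformal Cleaning}
\label{sec:main}
Section~\ref{sec:coverage} bounds the miscoverage of an arbitrary classifier,
Section~\ref{sec:original} deduces the original theorem,
and Section~\ref{sec:placement} compares the two proofs.

\subsection{Coverage from Excess Risk}
\label{sec:coverage}
The Bayes label can be missing from $C(x)$ for two reasons.
Either the top score $g(x)$ is below $t_\alpha$, which calibration makes rare, or $\hat f$ prefers another label to $y^*_x$ by more than $\delta_3$.
As $f^*$ prefers no label to $y^*_x$, the second case costs at least $\delta_3^2 / 2$ in excess log-loss at $x$.
This leads to the following bound.

\begin{theorem}
    \label{thm:coverage}
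    Let $\hat f$ be any classifier computed from $\D_t$, let $\alpha, \delta_4 \in (0, 1)$, and let $\delta_3 > 0$.
    With probability at least $1 - \delta_4$, the set~\eqref{eq:set} satisfies
    \[
        \prob_X\big( y^*_X \notin C(X) \big)
        \leq \alpha + \sqrt{\frac{\log(1/\delta_4)}{2m}} + \frac{2}{\delta_3^2} \big( R(\hat f) - R(f^*) \big).
    \]
\end{theorem}

The theorem allows tied scores and any mechanism for generating candidate sets.

\subsection{Recovering the Original Guarantee}
\label{sec:original}
It remains to insert the excess-risk bound imported by \citet[Theorem~C.4]{fk25}: there is a constant $M > 0$ such that, for every $\delta \in (0, \frac12]$,
\begin{equation}
    R(\hat f) - R(f^*) \leq M \sqrt{\frac{\log(1/\delta)}{n}}
    \qquad \text{with probability at least } 1 - \delta.
    \label{eq:rate}
\end{equation}
They use this for all $\delta \in (0, 1)$, but the smaller range suffices here.
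The bound concerns training alone, and Lemma~\ref{lem:rate} derives it for the minimizer of~\eqref{eq:erm} under explicit conditions.

\begin{theorem}[{\citealt[Theorem~4.4]{fk25}}, with fewer assumptions]
    \label{thm:main}
    Let $\hat f$ satisfy~\eqref{eq:rate}.
    For any $\beta \in (0, 1]$ and $\delta_3 > 0$, put $M_1 = (2M)^{\beta/2}$ and $M_2 = (2M / \delta_3^2)^{\beta}$.
    Then, for all $\alpha, \delta_1, \delta_2, \delta_4, \delta_6 \in (0, 1)$, with probability at least $1 - (\delta_1 + \delta_2 + \delta_4)$, we have $\prob_X(y^*_X \in C(X)) \geq 1 - \alpha'_n$, where
    \[
        \alpha'_n =
        \frac{M_1}{\delta_3 (1 - \delta_6)} \Big( \frac{\log(1/\delta_1)}{n} \Big)^{\beta/4}
        + M_2 \Big( \frac{\log(1/\delta_2)}{n} \Big)^{\beta/2}
        + \alpha
        + \Big( \frac{\log(2/\delta_4)}{2m} \Big)^{1/2}.
    \]
\end{theorem}

For $m = n$, this is exactly the original conclusion.
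The original statement additionally assumes a Bernstein condition with exponent $\beta$ and, for all $x$, the bounds $\prob(Y \in \{\hat y_x, y^*_x\} \mid X = x) \geq 1 - \delta_5$ and $f^*_{y^*_x}(x) \geq 1 - \delta_6$.
We use none of these, so $\beta$ and $\delta_6$ are free parameters that only serve to match the formula.

\begin{remark}
    If $\delta_1 \leq \frac12$, or if~\eqref{eq:rate} is granted for all $\delta \in (0, 1)$, the proof shows that the term with $M_2$ can be deleted.
    Moreover, Theorem~\ref{thm:coverage} and~\eqref{eq:rate} directly give the error level
    \[
        \alpha + \sqrt{\frac{\log(1/\delta_4)}{2m}} + \frac{2M}{\delta_3^2} \sqrt{\frac{\log(1/\delta_1)}{n}}
    \]
    with probability at least $1 - \delta_1 - \delta_4$.
    For $m = n$ and fixed $\delta_3$, this is $\alpha + O(n^{-1/2})$ in place of $\alpha + O(n^{-\beta/4})$.
\end{remark}

\begin{remark}
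    The original theorem relies on~\eqref{eq:rate} without listing the conditions behind it, and some such condition is necessary.
    Suppose that $\Hy$ contains every measurable classifier, $X$ has a density, and $f^* \equiv (1 - 2\theta, \theta, \theta)$ with $0 < 3\theta < 1 - \delta_3$.
    A minimizer of~\eqref{eq:erm} may equal $(\theta, 1 - 2\theta, \theta)$ away from the training points.
    Its excess loss is almost surely bounded and has a fixed positive mean, so it meets the Bernstein condition, and both posterior bounds hold.
    Yet $C(X) = \{2\}$ and $y^*_X = 1$ almost surely, for all $n$ and $m$.
\end{remark}

\subsection{Placement regarding Related Work}
\label{sec:placement}
\citet{fk25} control three events: $\hat f$ is accurate at the Bayes label, $\hat y_X = y^*_X$, and $g(X) \geq t_\alpha$.
The first uses a bi-Lipschitz estimate, the Bernstein condition, a risk identity for uniform candidate sets, and one posterior bound.
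The second uses the other posterior bound and the Bernstein condition for the 0-1-loss.
The third uses the Dvoretzky--Kiefer--Wolfowitz inequality with its sharp constant.

Applying the argument of \citet{flechsig25} to $y^*_X$ with zero tolerance would remove the first event.
The second would remain, and excess log-loss alone cannot control it.
For example, if $f^* \equiv (0.4 + \theta, 0.4 - \theta, 0.2)$ and $\hat f$ swaps the first two entries, the labels disagree everywhere although the excess risk is $O(\theta^2)$.
At this point, the original proof applies~\eqref{eq:rate} to the 0-1-loss, which lacks the Lipschitz property required by the imported theorem.

In our proof, the slack absorbs such near-ties.
The single chain~\eqref{eq:chain} replaces the first two events and involves only the log-loss, while the third event needs only Hoeffding's inequality at one point.
The tools are all standard.
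Our addition is to charge the score gap at the Bayes label to the \emph{excess} risk.

\appendix

\section{Proofs}
\label{sec:proofs}
We prove Theorem~\ref{thm:coverage} in Section~\ref{sec:proof1} and deduce Theorem~\ref{thm:main} in Section~\ref{sec:proof2}.

\subsection{Proof of Theorem~\ref{thm:coverage}}
\label{sec:proof1}
Condition on $\D_t$, so that $\hat f$ is fixed and the calibration scores $g(x'_j)$ are i.i.d.
Write $K(x) = \KL(f^*(x) \,\|\, \hat f(x))$.

\paragraph{Step 1.}
If $g(x) \geq t_\alpha$ and $y^*_x \notin C(x)$, then
\begin{equation}
    \begin{aligned}
        \delta_3
        \overset{(a)}{<} \hat f_{\hat y_x}(x) - \hat f_{y^*_x}(x)
         & \overset{(b)}{\leq} \big( \hat f_{\hat y_x}(x) - f^*_{\hat y_x}(x) \big) + \big( f^*_{y^*_x}(x) - \hat f_{y^*_x}(x) \big) \\
         & \overset{(c)}{\leq} \| \hat f(x) - f^*(x) \|_1
        \overset{(d)}{\leq} \sqrt{2 K(x)}.
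    \end{aligned}
    \label{eq:chain}
\end{equation}
Here, (a) follows from the definition of $C$, and (b) holds because $y^*_x$ maximizes $f^*_y(x)$.
In (c), we use that $\hat y_x \neq y^*_x$ by (a), and (d) is Pinsker's inequality.
Markov's inequality and~\eqref{eq:excess} now give
\begin{align*}
    \prob_X\big( y^*_X \notin C(X) \big)
     & \leq \prob_X\big( g(X) < t_\alpha \big) + \prob_X\big( K(X) > \delta_3^2 / 2 \big)                \\
     & \leq \prob_X\big( g(X) < t_\alpha \big) + \frac{2}{\delta_3^2} \big( R(\hat f) - R(f^*) \big).
\end{align*}

\paragraph{Step 2.}
Let $\eta = \sqrt{\log(1/\delta_4) / (2m)}$.
It remains to show that $\prob_X(g(X) < t_\alpha) \leq \alpha + \eta$ with probability at least $1 - \delta_4$.
We may assume $\alpha + \eta < 1$.
Let $\tau$ be an $(\alpha + \eta)$-quantile of $g(X)$, that is,
\[
    \prob_X( g(X) < \tau ) \leq \alpha + \eta \leq \prob_X( g(X) \leq \tau ).
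\]
By the right inequality, $\hat F(\tau)$ is an average of $m$ i.i.d.\ indicators with mean at least $\alpha + \eta$.
Hoeffding's inequality thus gives $\hat F(\tau) > \alpha$ with probability at least $1 - e^{-2m\eta^2} = 1 - \delta_4$.
In that event, $t_\alpha \leq \tau$ since $\hat F$ is nondecreasing, and the left inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof2}
We may assume $\delta_3 < 1$, as otherwise $C(x) = \Y$.
We may also assume $\delta_i \leq \frac12$ for some $i \in \{1, 2\}$, as otherwise the claimed probability is negative.
Put $z_i = 2M \delta_3^{-2} \sqrt{\log(1/\delta_i) / n}$.
By Theorem~\ref{thm:coverage}, \eqref{eq:rate}, and a union bound, with probability at least $1 - \delta_i - \delta_4$,
\[
    \prob_X\big( y^*_X \notin C(X) \big) \leq \alpha + \sqrt{\frac{\log(2/\delta_4)}{2m}} + \min\{1, z_i\},
\]
where the minimum is allowed because the left side is at most one.
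Now $\min\{1, z\} \leq z^r$ for $z \geq 0$ and $r \in (0, 1]$.
If $i = 1$, take $r = \beta/2$: then $z_1^{\beta/2}$ is at most the first term of $\alpha'_n$, since $\delta_3^{-\beta} \leq 1 / (\delta_3 (1 - \delta_6))$.
If $i = 2$, take $r = \beta$: then $z_2^{\beta}$ equals the second term of $\alpha'_n$. \qed

\section{Auxiliary Results}
\label{sec:aux}
A reader who imports~\eqref{eq:rate}, as \citet{fk25} do, can skip this section.
Conditions (i) and (ii) below are the ones accompanying their import: uniform candidate generation, a bounded loss, and a Rademacher bound.
They leave the trained classifier $\tilde f$ in~\eqref{eq:erm} unspecified, and condition (iii) states what we need of it.
It holds for the exact weights, $\tilde f = f^*$, and also for any maximizer of the candidate likelihood over $\Hy$.
The proof combines the monotonicity of expectation-maximization \citep{dempster77} with a standard likelihood bound, as in \citet[Theorem~6]{feng20}.

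\begin{lemma}
    \label{lem:rate}
    Suppose that
    \begin{enumerate}
        \item[(i)] given $(X, Y)$, the set $S$ is uniform over the $N = 2^{k-1} - 1$ proper subsets of $\Y$ containing $Y$;
        \item[(ii)] $f^* \in \Hy$, all $f \in \Hy$ have entries at least $\varepsilon > 0$, and $\Rad(\{f_y : f \in \Hy\}) \leq C_\Hy / \sqrt{n}$ for all $y \in \Y$;
        \item[(iii)] $\tilde f \in \Hy$ and $\prod_{i=1}^n \tilde f_{s_i}(x_i) \geq \prod_{i=1}^n f^*_{s_i}(x_i)$.
    \end{enumerate}
    Then every minimizer $\hat f$ of~\eqref{eq:erm} over $\Hy$ satisfies~\eqref{eq:rate}, with $M$ depending only on $k$, $\varepsilon$, and $C_\Hy$.
\end{lemma}

\begin{proof}
    Let $h_f(x, s) = \log( f^*_s(x) / f_s(x) )$, so that $|h_f| \leq \log(1/\varepsilon)$ for $f \in \Hy$.
    By Jensen's inequality,
    \[
        \frac1n \sum_{i=1}^n \log \frac{\hat f_{s_i}(x_i)}{\tilde f_{s_i}(x_i)}
        = \frac1n \sum_{i=1}^n \log \sum_{y \in s_i} w_{iy} \frac{\hat f_y(x_i)}{\tilde f_y(x_i)}
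        \geq \hat R(\tilde f) - \hat R(\hat f) \geq 0.
    \]
    Together with (iii), this shows $\sum_i h_{\hat f}(x_i, s_i) \leq 0$.

    Apply contraction (Theorem~\ref{thm:rad}(b)) to the maps $u \mapsto \log(f^*_{s_i}(x_i) / u)$, which are $1/\varepsilon$-Lipschitz on $[\varepsilon, 1]$.
    Then split $f_{s_i}(x_i) = \sum_y \mathbf{1}\{y \in s_i\} f_y(x_i)$ into its $k$ terms and apply contraction to $u \mapsto \mathbf{1}\{y \in s_i\} u$.
    This yields $\Rad(\{h_f : f \in \Hy\}) \leq k C_\Hy / (\varepsilon \sqrt{n})$.
    By Theorem~\ref{thm:rad}(a), with probability at least $1 - \delta$,
    \begin{equation}
        \E_{XS}[h_{\hat f}] \leq \frac{2k C_\Hy}{\varepsilon \sqrt{n}} + \log(1/\varepsilon) \sqrt{\frac{2 \log(1/\delta)}{n}}.
        \label{eq:likelihood}
    \end{equation}

    Finally, fix $x$ and $f \in \Hy$.
    Then $Q_f(s) = f_s(x) / N$ is a distribution on the nonempty proper subsets of $\Y$, and $Q_{f^*}$ is the law of $S$ given $X = x$ by (i).
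    We have
    \[
        \KL(f^*(x) \,\|\, f(x))
        \overset{(a)}{\leq} \sum_{y} \frac{(f^*_y(x) - f_y(x))^2}{f_y(x)}
        \overset{(b)}{\leq} \frac{N^2}{\varepsilon} \| Q_{f^*} - Q_f \|_1^2
        \overset{(c)}{\leq} \frac{2N^2}{\varepsilon} \E[h_f \mid X = x].
    \]
    Here, (a) uses $\log u \leq u - 1$, (b) uses $f_y(x) \geq \varepsilon$ and $f_y(x) = N Q_f(\{y\})$, and (c) is Pinsker's inequality, as $\KL(Q_{f^*} \,\|\, Q_f) = \E[h_f \mid X = x]$.
    Since $f^*_S(X) \geq \varepsilon$, the identity in~\eqref{eq:excess} gives $R(\hat f) - R(f^*) \leq 2N^2 \varepsilon^{-2} \, \E_{XS}[h_{\hat f}]$.
    Inserting~\eqref{eq:likelihood} and using $\log(1/\delta) \geq \log 2$ proves~\eqref{eq:rate}.
\end{proof}

\section{External Results}
\label{sec:external}
Besides Markov's inequality, Appendix~\ref{sec:proofs} uses only the first two results below.
The third is needed only for Lemma~\ref{lem:rate}.

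\begin{theorem}[Pinsker's inequality; {\citealt[Lemma~11.6.1]{cover06}}]
    Probability vectors $p$ and $q$ on a finite set satisfy $\|p - q\|_1^2 \leq 2 \KL(p \,\|\, q)$, with natural logarithms.
\end{theorem}

\begin{theorem}[{\citealt[Theorem~1]{hoeffding63}}]
    If $Z_1, \dots, Z_m$ are i.i.d.\ with values in $[0, 1]$ and mean $\mu$, then $\prob\big( \frac1m \sum_j Z_j \leq \mu - \eta \big) \leq e^{-2m\eta^2}$ for every $\eta > 0$.
\end{theorem}

For i.i.d.\ $Z_1, \dots, Z_n$ and independent uniform signs $\sigma_i$, the Rademacher complexity of a function class $\mathcal{G}$ is $\Rad(\mathcal{G}) = \E \sup_{h \in \mathcal{G}} \frac1n \sum_i \sigma_i h(Z_i)$.
As usual, we take such suprema to be measurable.

\begin{theorem}[{\citealt[Theorem~3.3]{mohri18}}; {\citealt[Lemma~26.9]{ssbd14}}]
    \label{thm:rad}
    \leavevmode
    \begin{enumerate}
        \item[(a)] If all $h \in \mathcal{G}$ take values in $[-b, b]$ and $\delta \in (0, 1)$, then, with probability at least $1 - \delta$, all $h \in \mathcal{G}$ satisfy
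              $\E[h] \leq \frac1n \sum_i h(Z_i) + 2 \Rad(\mathcal{G}) + b \sqrt{2 \log(1/\delta) / n}$.
        \item[(b)] If $\phi_1, \dots, \phi_n$ are $\rho$-Lipschitz on an interval $I$ and $A \subseteq I^n$ is bounded, then
              $\E \sup_{a \in A} \sum_i \sigma_i \phi_i(a_i) \leq \rho \, \E \sup_{a \in A} \sum_i \sigma_i a_i$.
    \end{enumerate}
\end{theorem}

\end{document}
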